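# Which Pathway Was Rewired? The Exact Sample Complexity of Group Knowledge in Differential Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge of variable groups, such as gene pathways, is widely used to compare Gaussian graphical models from few samples. We determine how many samples are needed once this knowledge is available. Suppose the precision matrices differ inside one of $G$ known groups of size $m$, the change has squared Frobenius norm at least $\tau$, and both networks may be dense. If the control covariance has condition number at most $\kappa$, finding the changed group takes exactly

$$n\asymp \frac{m\sqrt{\log G}}{\tau}+\frac{m}{\tau^{2/K}},\qquad K=\min\Big\{k\ge2:\ \kappa<\cot^2\frac{\pi}{4k}\Big\}$$

samples. For strong changes, the dependence on $m$ climbs through $1,m^{1/3},m^{1/2},m^{3/5},\dots$ at explicit values of $\kappa$. The optimal estimator runs in time linear in the number of variables and tolerates mildly misspecified knowledge. We also bound the exponent when several groups change, and prove that group knowledge can reduce the sample size from $m^{1-\eta}$ to a constant, for any $\eta>0$.

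## 1 INTRODUCTION

A perturbation of one biological pathway alters the covariances of the pathways correlated with it. A scientist comparing two conditions wants to know where the perturbation began. The differential network, defined as the difference of the two precision matrices, carries this information: it vanishes on variables that merely inherit the change. The available samples, however, are often fewer than the genes in a single pathway.

Sekhon, Wang and Qi (2022) proposed to compensate with scientific knowledge. Their estimator KDiffNet turns known node groups into blocks of edges, and it gains substantially from them in experiments. Its theory explains little of this gain. It assumes approximately sparse covariance matrices, and it yields the same rate as an estimator without knowledge, with a different constant. The authors also note that no lower bounds were available for this setting.

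This paper asks how many samples are needed to name the rewired group when neither network is sparse. Estimating the edges first is wasteful. An unstructured $m\times m$ block has order $m^2$ parameters, so estimating a change of squared norm $\tau$ takes order $m^2/\tau$ samples. This is at least of order $m$ when spectra are bounded. Our contributions are as follows.

- **Exact sample complexity.** We prove upper and lower bounds that match up to constants in $m$, $G$ and $\tau$, for every condition number (Theorem 2.2). The exponent jumps exactly at $\kappa=\cot^2(\pi/4k)$.
- **Scalable and robust.** The optimal estimator, GroupDuel, inverts no matrix. It tolerates an arbitrary small change outside the rewired group.
- **Several groups.** When several groups change, the exponent is governed by the ratio of the total signal to the weakest group's signal (Theorem 2.3).
- **The value of knowledge.** For every $\kappa>1$, knowing the groups can save a power of $m$ (Theorem 2.4).

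All proofs are in Appendices A to C. The paper is theoretical and reports no experiments.

## 2 METHOD: GroupDuel

### 2.1 Basics and Group Knowledge

We observe $n$ independent samples from each of $N(0,\Sigma_c)$ and $N(0,\Sigma_d)$ on $\mathbb R^p$. Unknown means can be removed by differencing pairs of samples. Put

$$\Delta=\Sigma_d^{-1}-\Sigma_c^{-1},\qquad D=\Sigma_d-\Sigma_c=-\Sigma_c\Delta\Sigma_d. \tag{1}$$

The knowledge is a partition of the $p=Gm$ variables into groups $V_1,\dots,V_G$ of size $m$, where $G,m\ge2$. We write $P_a$ for the coordinate projection onto $V_a$, $M_U$ for a principal submatrix, and $\|\cdot\|$ for the operator norm. We use two conditions.

**(C-Spectrum):** $I\preceq\Sigma_c\preceq\kappa I$ and $\frac12\Sigma_c\preceq\Sigma_d\preceq2\Sigma_c$.

**(One-Group):** For some unknown $a$, the matrix $\Delta$ is supported on $V_a\times V_a$, and $\|\Delta\|_F^2\ge\tau$.

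No sparsity is assumed, either in the two networks or inside the changed block. Under (C-Spectrum) the strongest possible changes have $\tau\asymp m$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$. Define

$$K(\kappa)=\min\{k\ge2:\ \kappa<\cot^2(\pi/4k)\}.$$

For large $\kappa$, $K(\kappa)\sim\frac\pi4\sqrt\kappa$.

### 2.2 A Polynomial That Separates Source from Bystander

Consider the rewired group $a$ and a bystander $b$. Let $U=V_a\cup V_b$ and $J=P_a-P_b$ on $U$. By (1), each column of $D_U$ has the form $\Sigma_{c,U}v$ with $Jv=v$. If $b$ were the source, we would have $Jv=-v$ instead. Multiplying by $\Sigma_{c,U}^{-1}$ would settle the question, but this inverse cannot be estimated when $n\ll m$. Traces of low-degree polynomials can be estimated, so we look for the lowest degree that works.

A *word* in $(\Sigma,J)$ is a product of these two matrices. Its *degree* is the number of factors $\Sigma$. It is *odd* if the number of factors $J$ is odd.

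**Theorem 2.1.** *Let $K\ge2$ and $\kappa<\cot^2(\pi/4K)$. There is a linear combination $F$ of odd words of degree at most $K-2$, depending only on $\kappa$ and $K$, with the following property. In every dimension, for all symmetric $\Sigma,J$ with $I\preceq\Sigma\preceq\kappa I$ and $J^2=I$,*

$$Jv=v\quad\Longrightarrow\quad\langle\Sigma v,\ F(\Sigma,J)\,\Sigma v\rangle\ge\|v\|_2^2 .$$

Since $F(\Sigma,-J)=-F(\Sigma,J)$, the sign reverses when $Jv=-v$. For $K=2$, $F$ is a multiple of $J$. For general $K$ we obtain $F$ by convex separation and have no closed form. It is fixed once for each $\kappa$.

### 2.3 The Estimator

GroupDuel takes $K=K(\kappa)$ and uses half of the samples in each of two steps.

1. **Screen.** For each group $b$, form two independent sample versions $\hat D,\hat D'$ of $D_{V_b}$. Keep the $\lceil50\kappa^4\rceil$ groups with the largest scores $\langle\hat D,\hat D'\rangle$, or all groups if there are fewer.
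2. **Duel.** For each pair $a,b$ of survivors, let $U=V_a\cup V_b$ and estimate
$$Z_{ab}=\operatorname{tr}\big(D_U\,F(\Sigma_{c,U},P_a-P_b)\,D_U\big).$$
To do so, split the samples into $K$ batches. In each monomial, replace the factors $\Sigma_{c,U}$ and $D_U$ by sample versions from distinct batches. Then $\hat Z_{ba}=-\hat Z_{ab}$.

The output is the survivor $a$ with $\hat Z_{ab}>0$ for all other survivors $b$, if there is one. The procedure does not use $\tau$. Working with Gram matrices when $n<m$, it takes time $O(np\min(n,m))$.

### 2.4 Analysis of Sample Complexity

Let $n^*$ be the least $n$ for which some estimator finds $a$ with probability at least $3/4$ in every model satisfying (C-Spectrum) and (One-Group).

**Theorem 2.2.** *Let $\kappa\ge1$ and $K=K(\kappa)$. There are $c,C>0$ such that, whenever $\log G\le m$ and $0<\tau\le cm$,*

$$c\Big(\frac{m\sqrt{\log G}}{\tau}+\frac m{\tau^{2/K}}\Big)\le n^*\le C\Big(\frac{m\sqrt{\log G}}{\tau}+\frac m{\tau^{2/K}}\Big).$$

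*GroupDuel attains the upper bound. It does so also when $\Delta=\Delta_g+\Delta_e$, where $\Delta_g$ satisfies (One-Group) and $\Delta_e$ is arbitrary with $\|\Delta_e\|_F\le c\|\Delta_g\|_F$.*

The first term is the cost of seeing which groups were affected. The second is the cost of telling the source from the bystanders. For $\tau\asymp m$ the theorem reads as follows.

| Condition number | $K$ | Order of $n^*$ |
|---|---|---|
| $1\le\kappa<3+2\sqrt2\approx5.83$ | 2 | $\sqrt{\log G}$ |
| $3+2\sqrt2\le\kappa<7+4\sqrt3\approx13.93$ | 3 | $m^{1/3}+\sqrt{\log G}$ |
| $7+4\sqrt3\le\kappa<\cot^2(\pi/16)\approx25.27$ | 4 | $m^{1/2}+\sqrt{\log G}$ |
| $\cot^2(\pi/16)\le\kappa<\cot^2(\pi/20)\approx39.86$ | 5 | $m^{3/5}+\sqrt{\log G}$ |

The lower bound applies to all estimators, whatever their running time.

### 2.5 Variations: Several Groups, and No Knowledge

Let $A^*=\{a:P_a\Delta\ne0\}$. The next condition allows changes both within and between rewired groups.

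**(R-Groups):** $\|P_a\Delta\|_F^2\ge\tau$ for every $a\in A^*$, and $\|\Delta\|_F^2\le R\tau$.

Let $n_R^*$ be the least $n$ that permits exact recovery of $A^*$ with probability at least $3/4$ under (C-Spectrum) and (R-Groups).

**Theorem 2.3.** *Let $\kappa>1$, $R\ge1$, and*

$$\varrho=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad K_-=\frac{\log(R/18\kappa^5)}{\varrho},\qquad K_+=2+\frac{\log(1024\kappa^4R)}{\varrho}.$$

*With $c,C$ depending on $\kappa$ and $R$, and for $1\le\tau\le cm$,*

$$c\,\frac m{\tau^{2/K_-}}\le n_R^*\le C\,\frac{m\log G}{\tau^{2/K_+}},$$

*where the lower bound requires $K_-\ge2$.*

Both $K_-$ and $K_+$ equal $(\log R)/\varrho$ up to an additive constant depending only on $\kappa$. For strong changes the sample size remains sublinear in $m$, up to the factor $\log G$, but the exponent tends to one as $R$ grows.

Finally, we withhold the partition.

**Theorem 2.4.** *Let $\kappa>1$ and $\eta>0$. There are $\rho,c,C>0$, depending on $\kappa$ and $\eta$, such that the following holds for all large even $m$ and $p=2m$. Consider the models satisfying (C-Spectrum) in which $\Delta$ is supported on $V\times V$ for an unknown set $V$ of size $m$, and every row of $\Delta$ indexed by $V$ has squared norm at least $\rho$.*

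1. *Without knowledge, $n\ge cm^{1-\eta}$ samples are needed to output, with probability at least $3/4$, a set of size $m$ containing more than three quarters of $V$.*
2. *Given the unordered partition $\{V,V^c\}$, $Cm^{1-2/K(\kappa)}$ samples suffice to find $V$ exactly with that probability.*

For $\kappa<3+2\sqrt2$, the second sample size is a constant. Knowledge helps because it lets weakly changed genes be identified through the strongly changed members of their pathway.

### 2.6 Connecting to Relevant Studies

**Differential networks.** Direct estimators include those of Zhao, Cai and Li (2014), Yuan et al. (2017), Liu et al. (2017) and Wang, Sekhon and Qi (2018). Fazayeli and Banerjee (2016) treat structured changes in Ising models. Gangrade, Nazer and Saligrama (2017) give lower bounds for change detection, and Zhao, Ma and Kolar (2024) give a minimax rate for sparse differences. These works concern individual edges or the presence of a change. The closest in aim is Djordjilović and Chiogna (2018), who locate the source of a difference using a known decomposable graph whose cliques are small relative to $n$. We know of no earlier matching bounds for locating a changed group.

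**Borrowed ideas.** Our screening score is a split-sample form of the statistic of Li and Chen (2012), and $m/\tau$ is the covariance testing rate of Cai and Ma (2013). Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017) established the cost $m^{1-2/k}$ of estimating a $k$th spectral moment. Kong and Valiant (2018) replace an inverse covariance by a polynomial, as we do in Theorem 2.3.

Our hard instances use tridiagonal matrices, as in lower bounds for first-order optimization (Nesterov, 2004). The first threshold $3+2\sqrt2$ also occurs in Strang's (1962) analysis of Jordan products. Separation arguments for noncommutative polynomials appear in Helton and McCullough (2004), and our accumulation of small rotations resembles unitary discrimination (Acín, 2001). The main new ingredients are the sharp inequality of Lemma A.1 and the blockwise indistinguishability bound of Lemma C.1.

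## 3 CONCLUSIONS

Group knowledge makes it possible to find a rewired pathway from fewer samples than it has genes, even when both networks are dense. For one rewired group, we have determined the sample complexity up to constants depending on $\kappa$. Those constants are not optimized. For several groups, an additive gap between $K_-$ and $K_+$ remains, and our lower bound uses changes between groups. Overlapping groups and a closed form for $F$ are left open.

---

## A PROOFS ABOUT THE SEPARATING POLYNOMIAL

### A.1 A Sharp Norm Inequality

**Lemma A.1.** *Let $K\ge2$. Let $Y,J$ be symmetric with $J^2=I$, let $v$ be a unit vector with $Jv=v$, and put $w=(I-Y)v$. If $\langle w,uw\rangle=0$ for every odd word $u$ in $(Y,J)$ of degree at most $K-2$, then $\|Y\|\ge\cos(\pi/2K)$.*

*Proof.* Put $k=\lfloor K/2\rfloor$, $\ell=\lfloor(K-1)/2\rfloor$ and $\delta=\pi/2K$. Let $\mathcal E_j=\operatorname{span}\{uw:\deg u\le j\}$, with $\mathcal E_{-1}=0$.

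**Step 1: a reflection.** If $u,u'$ have opposite parity and total degree at most $K-2$, then $\langle uw,u'w\rangle=0$. Since $2(k-1)\le K-2$, the space $\mathcal E_{k-1}$ is the orthogonal sum of the parts generated by even and by odd words. Let $\Theta$ be $+1$ on the first part and $-1$ on the second.

This reflection preserves each $\mathcal E_j$ with $j\le k-1$, fixes $w$, and anticommutes with $J$. The same orthogonality gives

$$\langle\Theta x,Y\Theta y\rangle=\langle x,Yy\rangle\quad\text{for }x\in\mathcal E_i,\ y\in\mathcal E_j,\quad i,j\le k-1,\quad i+j\le K-3. \tag{2}$$

**Step 2: layers.** Let $\mathcal L_j=\mathcal E_j\ominus\mathcal E_{j-1}$ for $j<\ell$, and $\mathcal L_\ell=\mathcal E_{\ell-1}^\perp$. These layers are $J$-invariant, $w\in\mathcal L_0$, and $Y$ is block tridiagonal with respect to them.

Let $v_j$ be the component of $v$ in $\mathcal L_j$. Let $\Pi$ project onto $\mathcal E_{k-1}$, and set $\tilde v_j=-\Theta\Pi v_j$. Then

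$$\tilde v_j\in\mathcal L_j,\qquad Jv_j=v_j,\qquad J\tilde v_j=-\tilde v_j,\qquad\|\tilde v_j\|_2\le\|v_j\|_2 .$$

In particular, all the vectors $v_j,\tilde v_j$ are mutually orthogonal. Define

$$f_{ij}=\langle v_i,Yv_j\rangle,\qquad g_{ij}=\langle\tilde v_i,Yv_j\rangle,\qquad h_{ij}=\langle\tilde v_i,Y\tilde v_j\rangle .$$

These vanish for $|i-j|>1$. Put $W=\langle v,w\rangle$. From $Yv=v-w$ and $\Theta w=w$ we get

$$\sum_{i,j}f_{ij}=1-W,\qquad\sum_jg_{ij}=-\langle\tilde v_i,w\rangle=W\,\mathbf 1\{i=0\}. \tag{3}$$

By (2), $h_{ij}=f_{ij}$ and $g_{ij}=g_{ji}$, with the following possible exceptions.

- If $K$ is even, the only exception is $h_{\ell\ell}$. For the pair $(\ell-1,\ell)$ we may replace $v_\ell$ by $\Pi v_\ell$, because $Y\mathcal L_{\ell-1}\subset\mathcal E_{k-1}$.
- If $K$ is odd, the exceptions are the entries having an index $\ell$.

**Step 3: two test vectors.** Let $t_j=(\frac{K-1}2-j)\delta$. Let $s_j=-t_j$ if $K$ is odd, and $s_j=t_j-\pi/2$ if $K$ is even. Define

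$$\psi=\sum_{j=0}^\ell(\cos t_j\,v_j+\sin t_j\,\tilde v_j),\qquad\psi'=\sum_{j=0}^\ell(-1)^j(\cos s_j\,v_j+\sin s_j\,\tilde v_j).$$

Both have norm at most one. With $\alpha=\cos^2(\delta/2)$ and $\beta=\sin^2(\delta/2)$, it follows that

$$B:=\alpha\langle\psi,Y\psi\rangle-\beta\langle\psi',Y\psi'\rangle\le\|Y\|.$$

We first check that the exceptional entries do not affect $B$. If $K$ is even, then $t_\ell=\delta/2$, and the coefficient of $h_{\ell\ell}$ is $\alpha\beta-\beta\alpha=0$. If $K$ is odd, then $t_\ell=s_\ell=0$. So each $h_{ij}$ with an index $\ell$, and each $g_{\ell j}$, has coefficient zero.

We may therefore overwrite these entries so that $h=f$ and $g$ is symmetric. This affects (3) only in row $\ell$ of $g$ for odd $K$. Below, that row is multiplied by $\sin2t_\ell=0$.

In both parities, $\cos(s_i-s_j)=\cos(t_i-t_j)$ and $\sin(s_i+s_j)=-\sin(t_i+t_j)$. Hence

$$B=\sum_{i,j}\big[\alpha-(-1)^{i+j}\beta\big]\cos(t_i-t_j)f_{ij}+\sum_{i,j}\big[\alpha+(-1)^{i+j}\beta\big]\sin(t_i+t_j)g_{ij}.$$

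We have $\alpha+\beta=1$ and $\alpha-\beta=\cos\delta$. So for $|i-j|\le1$, the coefficient of $f_{ij}$ is $\cos\delta$, and that of $g_{ij}$ is $\frac12(\sin2t_i+\sin2t_j)$. By (3) and $2t_0=\pi/2-\delta$,

$$B=(1-W)\cos\delta+W\sin2t_0=\cos\delta.\qquad\square$$

### A.2 Proof of Theorem 2.1

Let $\gamma=(\kappa-1)/(\kappa+1)$. The hypothesis on $\kappa$ is equivalent to $\gamma<\cos(\pi/2K)$.

After cancelling factors $J^2$, there are finitely many odd words of degree at most $K-2$. Let $\mathcal C$ be the set of vectors $(\langle w,uw\rangle)_u$ indexed by these words. Here $(Y,J,v)$ ranges over all finite-dimensional triples with $Y,J$ symmetric, $\|Y\|\le\gamma$, $J^2=I$, $Jv=v$ and $\|v\|_2=1$, and $w=(I-Y)v$.

The set $\mathcal C$ is convex: take direct sums, with unit vector $\sqrt\lambda\,v\oplus\sqrt{1-\lambda}\,v'$. It is also compact. Indeed, compressing $Y$ to the $J$-invariant space $\operatorname{span}\{uv:\deg u\le K\}$ preserves the vector and bounds the dimension in terms of $K$.

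By Lemma A.1, $0\notin\mathcal C$. So some linear functional is at least $1$ on $\mathcal C$, and its coefficients define a combination of odd words. Substitute $Y=I-\frac2{\kappa+1}\Sigma$, for which $\|Y\|\le\gamma$ and $w=\frac2{\kappa+1}\Sigma v$. Rescaling gives $F$. $\square$

## B PROOFS OF THE UPPER BOUNDS

### B.1 Estimating Traces

**Lemma B.1.** *Assume (C-Spectrum) and $|U|\le Lm$. Let $Z=\operatorname{tr}(D_UFD_U)$, where $F$ is a fixed combination of products of known matrices of norm at most one and at most $K-2$ factors $\Sigma_{c,U}$. Suppose $\tau\le m$, $\tau\le\tau'$ and $\|D_U\|_F^2\le L\tau'$. If $\epsilon\le1/K$ and $m/n\le\epsilon\min(\tau,\tau^{2/K})$, then the $K$-batch estimator is unbiased and has variance at most $C\epsilon\tau'^2$. Here $C$ depends on $\kappa,K,L$ and $F$.*

*Proof.* The hypotheses give $n\ge K$. Unbiasedness follows from independence of the batches.

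For a Gaussian sample covariance from $N$ samples, $\operatorname{Var}\langle M,\hat\Sigma\rangle\le2\|\Sigma\|^2\|M\|_F^2/N$. So each batch error $E$, viewed as a vector, has covariance at most $(C/n)I$.

Write each estimated factor as its mean plus its error, and expand. Then $\hat Z-Z$ is a combination of boundedly many terms $\operatorname{tr}(M_1E_1\cdots M_jE_j)$ with $1\le j\le K$. The $E_i$ are independent and centered, and the $M_i$ are deterministic with $\|M_i\|\le C$. The covariance of $E_1\otimes\dots\otimes E_j$ is at most $(C/n)^jI$. So such a term has second moment at most

$$(C/n)^j\prod_i\|M_i\|_F^2 .$$

Always $\|M_i\|_F^2\le Cm$. If both factors $D_U$ contribute their errors, then $j\ge2$. Otherwise $j\le K-1$, and some $M_i$ contains $D_U$, so that $\|M_i\|_F^2\le C\tau'$. With $x=m/n$, we obtain

$$\operatorname{Var}\hat Z\le C\max(x^2,x^K)+C\frac{\tau'}m\max(x,x^{K-1}).$$

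The first maximum is at most $\epsilon\tau^2$. The second is at most $\epsilon\tau\max(1,\tau^{1-2/K})\le\epsilon\tau m$. $\square$

### B.2 Upper Bound in Theorem 2.2

We treat $\Delta=\Delta_g+\Delta_e$ directly. Put $\tau'=\|\Delta_g\|_F^2\ge\tau$. For $U\supseteq V_a$, equation (1) gives

$$D_U=-\Sigma_{c,U}\Delta_{g,U}\Sigma_{d,U}+\Xi,\qquad\|\Xi\|_F\le2\kappa^2\|\Delta_e\|_F .$$

Suppose first that $\Xi=0$. Applying Theorem 2.1 to each column gives $Z_{ab}\ge\|\Delta_{g,U}\Sigma_{d,U}\|_F^2\ge\tau'/4$. Similarly, $\|D_{V_a}\|_F^2\ge\tau'/4$. Since $\|F\|\le C$, a small enough ratio $\|\Delta_e\|_F/\|\Delta_g\|_F$ ensures

$$Z_{ab}\ge\tau'/5\quad(b\ne a),\qquad\|D_{V_a}\|_F^2\ge\tau'/5,\qquad\|D\|_F^2\le5\kappa^4\tau'. \tag{4}$$

**Screening.** Let $t=\log(120G)$, so that $t\le C\log G\le Cm$. Fix $b$, and let $E,E'$ be the errors of the two estimates of $D_{V_b}$. The score differs from $\|D_{V_b}\|_F^2$ by

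$$\langle D_{V_b},E\rangle+\langle D_{V_b}+E,E'\rangle .$$

We use the Hanson–Wright inequality and the standard operator norm bound for sample covariances (Vershynin, 2018, Theorems 6.2.1 and 4.6.1). For fixed symmetric $M$, each of the following holds with probability at least $1-4e^{-t}$:

$$|\langle M,E\rangle|\le C\big(\|M\|_F\sqrt{t/n}+\|M\|\,t/n\big),\qquad\|E\|\le C\big(\sqrt{m/n}+m/n\big).$$

The second bound implies $\|E\|_F\le Cm/\sqrt n$. For $n\ge m$, use $\|E\|_F\le\sqrt m\|E\|$. For $n<m$, use that $E+D_{V_b}$ has rank at most $n$ and that $\|D_{V_b}\|_F\le C\sqrt m$.

Apply the first bound to $E$, and then to $E'$ conditionally on $E$. With probability at least $0.9$, every score has error at most

$$C\Big(\sqrt{\frac{\tau't}n}+\frac{m\sqrt t}n+\frac tn+\frac{mt}{n^2}\Big).$$

Since $t\le Cm$ and $\tau\le m$, this is at most $\tau'/20$ once $n\ge C'm\sqrt{\log G}/\tau$ with $C'$ large. Any group scoring at least as high as $a$ then has $\|D_{V_b}\|_F^2\ge\tau'/10$. By (4), there are at most $50\kappa^4$ such groups. So $a$ survives.

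**Duels.** The second half of the data is independent of the survivors, whose number is bounded. By (4), Lemma B.1 and Chebyshev's inequality, $a$ wins all its duels with probability at least $0.9$ once $n\ge Cm/\min(\tau,\tau^{2/K})$. $\square$

### B.3 Upper Bound in Theorem 2.3

Note that $|A^*|\le R$. For sets of groups $A\subseteq B$ with $|A|,|B\setminus A|\le R$, let $U$ be the union of the groups in $B$. Let $P$ project onto the groups in $B\setminus A$, and put

$$z(A,B)=\|P\Sigma_{c,U}^{-1}D_U\|_F .$$

If $B\supseteq A^*$, then (1) gives $z(A,B)=\|P\Delta_U\Sigma_{d,U}\|_F$. Hence $z(A,B)=0$ whenever $A\supseteq A^*$. Otherwise, $z(A,A\cup A^*)\ge\sqrt\tau/2$.

Let $k=\lceil\log(32\kappa^2\sqrt R)/\varrho\rceil$, so that $2k\le K_+$. The rescaled Chebyshev polynomial gives a polynomial $q$ of degree $k-1$ with

$$|1-\lambda q(\lambda)|\le1/\cosh(k\varrho)\le2e^{-k\varrho}\qquad\text{on }[1,\kappa].$$

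Since $\|D\|_F\le2\kappa^2\sqrt{R\tau}$, replacing $\Sigma_{c,U}^{-1}$ by $q(\Sigma_{c,U})$ changes $z$ by at most $\sqrt\tau/8$. So

$$Z(A,B)=\operatorname{tr}\big(D_U\,q(\Sigma_{c,U})Pq(\Sigma_{c,U})\,D_U\big)$$

is at most $\tau/64$ in the first case, and at least $9\tau/64$ in the second.

By Lemma B.1 with $K=2k$, $Cm/\tau^{1/k}$ samples estimate $Z(A,B)$ with error below $\tau/16$, with probability at least $0.9$. There are $G^{O(R)}$ pairs $(A,B)$. Medians over $C\log G$ independent repetitions make all the estimates accurate simultaneously, with probability at least $3/4$.

Output the smallest $A$ whose estimates are all below $5\tau/64$. The set $A^*$ passes this test, and every set that passes contains $A^*$. $\square$

## C PROOFS OF THE LOWER BOUNDS

We use three standard facts. The first fundamental theorem for the orthogonal group states that polynomial invariants of a tuple of vectors are generated by their inner products (Weyl, 1939). Applying its multilinear form to each block gives the second fact. Polynomial invariants of a tuple of symmetric matrices under block-orthogonal conjugation are generated by traces of words in those matrices and the block projections.

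Third, let $\|H\|,\|H'\|<1$. The likelihood ratios of $N(0,I+H)$ and $N(0,I+H')$ with respect to $N(0,I)$ satisfy

$$\mathbb E_{N(0,I)}[L_HL_{H'}]=\det(I-HH')^{-1/2}. \tag{5}$$

### C.1 Indistinguishable Labellings

Take $q\in\{2,3\}$ disjoint blocks, each with $m_0$ coordinates. Let $S$ be an $r\times r$ matrix with $I\preceq S\preceq\kappa I$, and let $w$ be a unit vector. A *labelling* assigns each coordinate of $S$ to a block, and so defines $q$ projections. For $K\ge3$, call two labellings *$K$-equivalent* if they give the same value of $w^\top uw$ for every word $u$ in $S$ and the projections having at most $K-3$ factors $S$.

Given two labellings, we construct priors $\mu_1,\mu_2$.

- A *cell* consists of two independent copies of $S$, with copy $h$ placed according to labelling $h$. It is padded to $2r$ coordinates in each block.
- Place $T\le m_0/(4r)$ disjoint cells. Padding coordinates, and all coordinates outside the cells, are independent $N(0,\kappa)$. This defines $\Sigma_c$.
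- Under $\mu_h$, obtain $\Sigma_d$ by changing copy $h$ in each cell to $S\pm\frac12ww^\top$, with independent fair signs.
- Conjugate both covariances by the same block-diagonal matrix, whose $q$ blocks are independent Haar orthogonal matrices.

These models satisfy (C-Spectrum). With $v=S^{-1}w$, each cell contributes

$$\mp\frac{vv^\top}{2\pm w^\top v} \tag{6}$$

to $\Delta$ before the rotation. The denominator lies in $[1,3]$, and $1/\kappa\le\|v\|_2\le1$.

**Lemma C.1.** *If the labellings are $K$-equivalent and $n\le cm_0$, then the laws of the data under $\mu_1$ and $\mu_2$ have total variation distance at most $CT(n/m_0)^{K/2}$. The constants depend only on $\kappa,r,K$.*

*Proof.* **Reduction to one cell.** Pass from $\mu_1$ to $\mu_2$ by switching one cell at a time. For one switch, first apply a blockwise Haar rotation to that cell together with the coordinates outside all cells. The final rotation absorbs this extra one. The other cells are independent of these coordinates and have the same law on both sides. By data processing, it suffices to treat one cell, in blocks of size $m'\ge m_0/2$.

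**Likelihood expansion.** Divide the data by $\sqrt\kappa$. The covariances become $I+QH_sQ^\top$ for $s\in\{c,d\}$. Here $Q$ is block diagonal with independent uniform $m'\times2r$ orthonormal frames, and $\|H_s\|\le\theta:=1-1/(2\kappa)$.

Let $L_h$ be the mixture likelihood ratio of the data under $\mu_h$ with respect to the standard Gaussian. By (5), $\mathbb E[L_hL_{h'}]=\mathbb E\,\Phi(1)$, where

$$\Phi(z)=\prod_{s\in\{c,d\}}\det(I-zH_sMH_s'M^\top)^{-n/2}=\sum_{j\ge0}\Phi_jz^j,\qquad M=Q^\top Q'.$$

The unprimed and primed variables are drawn independently under $\mu_h$ and $\mu_{h'}$.

**The terms with $j<K$ cancel.** Fix $H'$. The law of $M$ is invariant under block-orthogonal multiplication. So $\mathbb E_M\Phi_j$ is an invariant polynomial of degree $j$ in $(H_c,H_d)$. It is therefore a combination of products of traces of words in the cell's $\Sigma_c$, its $D$, and the projections. Each product has at most $j$ factors $\Sigma_c$ or $D$ in total.

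A trace without $D$ does not depend on $h$. A trace with $i\ge1$ factors $D$ equals $(\pm\frac12)^i$ times a product of numbers $w^\top uw$, computed under labelling $h$.

If a product contains an odd number of factors $D$, averaging over the sign makes it vanish. If it contains at least two, each $u$ has at most $j-2\le K-3$ factors $S$, and $K$-equivalence applies. Thus $\mathbb E\Phi_j$ does not depend on $h$ for $j<K$. These terms cancel in $\mathbb E(L_1-L_2)^2$.

**The remainder.** The eigenvalues of $H_sMH_s'M^\top$ have modulus at most $x:=\theta^2\|M\|^2\le\theta^2$. So the coefficients of $\Phi$ are dominated by those of $(1-xz)^{-N}$, where $N=2qrn$. Taylor's theorem gives

$$\sum_{j\ge K}|\Phi_j|\le(N+K)^Kx^K(1-x)^{-N-K}\le Cn^K\|M\|_F^{2K}\exp\big(Cn\|M\|_F^2\big).$$

Each of the $4qr^2$ block entries of $M$ is distributed as a coordinate $\xi$ of a uniform unit vector in $\mathbb R^{m'}$. Comparison with Gaussian moments gives $\mathbb Ee^{m'\xi^2/4}\le\sqrt2$. By Jensen's inequality,

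$$\mathbb E\exp\big(m'\|M\|_F^2/(16qr^2)\big)\le\sqrt2 .$$

For $n\le cm_0$, the expected remainder is therefore at most $C(n/m_0)^K$. Hence $\mathbb E(L_1-L_2)^2\le C(n/m_0)^K$, and Cauchy–Schwarz completes the proof. $\square$

### C.2 Lower Bound in Theorem 2.2

**The term $m\sqrt{\log G}/\tau$.** Let $l=\lfloor m/2\rfloor$ and $\varepsilon^2=5\tau/m\le1/4$. Take $\Sigma_c=I$. Under hypothesis $a$, take $\Sigma_d=I+H$, where on $2l$ coordinates of $V_a$,

$$H=\varepsilon\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},\qquad O\text{ Haar on }\mathrm O(l).$$

Then (C-Spectrum) holds, and $\|\Delta\|_F^2\ge\frac49\cdot2l\varepsilon^2\ge\tau$.

Let $\chi^2$ be the divergence of this mixture from the law $\mathbb P_0$ with $H=0$. By (5),

$$1+\chi^2=\mathbb E\det(I-\varepsilon^2O)^{-n}.$$

By Molien's formula, the coefficient of $z^j$ in $\mathbb E\det(I-zO)^{-n}$ is the dimension of the space of degree-$j$ invariants of $n$ vectors. The invariants are generated by $n(n+1)/2$ quadratics, so

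$$1+\chi^2\le(1-\varepsilon^4)^{-n(n+1)/2}\le\exp(50n^2\tau^2/m^2).$$

If $n\le m\sqrt{\log G}/(100\tau)$, then $\chi^2\le G^{1/200}-1\le G/200$. For any estimator $\hat a$, Cauchy–Schwarz gives

$$\frac1G\sum_a\mathbb P_a(\hat a=a)\le\frac1G\sum_a\Big(\mathbb P_0(\hat a=a)+\sqrt{\chi^2\,\mathbb P_0(\hat a=a)}\Big)\le\frac1G+\sqrt{\frac{\chi^2}G}<\frac34 .$$

**The term $m/\tau^{2/K}$.** If $K=2$ or $\tau\le1$, this term is dominated by the first. So assume $K\ge3$ and $\tau\ge1$. Put $r=K-1$ and $k=\lceil r/2\rceil$.

Start with the $r\times r$ tridiagonal matrix having diagonal entries $2$ and adjacent entries $-1$. Modify it as follows to obtain $S_0$.

- For even $r$, change the first diagonal entry to $1$ and the last to $3$.
- For odd $r$, change the entries $(1,2)$ and $(2,1)$ to $-\sqrt2$.

Let $\omega=(2i-1)\pi/2r$ for $1\le i\le r$. For even $r$, the eigenvectors are $(\cos(j-\frac12)\omega)_{j=1}^r$. For odd $r$, they are $(1/\sqrt2,\cos\omega,\dots,\cos(r-1)\omega)$. In both cases the eigenvalue is $2-2\cos\omega$.

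So $S_0$ has condition number $\cot^2(\pi/4r)$, which is at most $\kappa$ by minimality of $K$. Set

$$S=S_0/\lambda_{\min}(S_0),\qquad w=(e_k-e_{k+1})/\sqrt2 .$$

Let $v_0$ be the indicator of $\{1,\dots,k\}$, with its first entry changed to $1/\sqrt2$ when $r$ is odd. Direct multiplication gives $S_0v_0=e_k-e_{k+1}$. Hence $v=S^{-1}w$ is supported on the first $k$ coordinates.

Take $V_1,V_2$ as the two blocks. Labelling $h$ puts the first $k$ coordinates in $V_h$ and the rest in the other block.

These labellings are $K$-equivalent. Indeed, for a word with at most $r-2$ factors $S$, the number $w^\top uw$ is a sum over walks of at most $r-2$ steps that start and end in $\{k,k+1\}$. Loops count as steps. A walk that uses a modified entry, or leaves $\{1,\dots,r\}$, needs at least $r-1$ steps to do so and return. The sum is therefore the same as on the unmodified infinite path. There, the reflection $j\mapsto2k+1-j$ preserves the matrix, exchanges the labels, and sends $w$ to $-w$.

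By (6), under $\mu_h$ the matrix $\Delta$ is supported on $V_h\times V_h$, and $\|\Delta\|_F^2\ge T/(9\kappa^4)$. Take $T=\lceil9\kappa^4\tau\rceil$, which is admissible for $\tau\le cm$. Lemma C.1 bounds the total variation distance by $C\tau(n/m)^{K/2}$. This is below $1/2$ when $n\le cm/\tau^{2/K}$. No estimator can then succeed with probability $3/4$ under both priors. $\square$

### C.3 Lower Bound in Theorem 2.3

For $k\ge1$, let $S$ be the tridiagonal matrix of size $r=k+1$ with diagonal entries $(\kappa+1)/2$ and adjacent entries $-(\kappa-1)/4$. Its spectrum lies in $[1,\kappa]$. Take $w=e_1$.

Put the first $k$ coordinates in block 1. A walk from coordinate $1$ needs $2k$ steps to visit the last coordinate and return. So any two choices of label for the last coordinate are $(2k+2)$-equivalent.

For $v=S^{-1}e_1$ we have $v_1\ge1/\kappa$. Since $\cosh\varrho=(\kappa+1)/(\kappa-1)$, the tridiagonal determinant recursion and Cramer's rule give

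$$v_{k+1}=\frac4{\kappa-1}\cdot\frac{\sinh\varrho}{\sinh((k+2)\varrho)}\ge\frac{16\sqrt\kappa}{(\sqrt\kappa+1)^4}e^{-k\varrho}\ge\kappa^{-3/2}e^{-k\varrho}.$$

Thus rows $1$ and $k+1$ of (6) each have squared norm at least

$$b_k:=e^{-2k\varrho}/(9\kappa^5).$$

The whole matrix (6) has Frobenius norm at most one.

Now take $k=\lfloor K_-/2\rfloor$ and $T=\lceil\tau/b_k\rceil$. Use the blocks $V_1,V_2$, with labelling $h$ placing the last coordinate in $V_h$. Then $A^*=\{1\}$ under $\mu_1$, and $A^*=\{1,2\}$ under $\mu_2$. Each rewired group has signal at least $Tb_k\ge\tau$, and

$$\|\Delta\|_F^2\le T\le18\kappa^5e^{2k\varrho}\tau\le R\tau .$$

So (R-Groups) holds under both priors. Lemma C.1 gives

$$n_R^*\ge cm/\tau^{2/(2k+2)}\ge cm/\tau^{2/K_-}.\qquad\square$$

### C.4 Proof of Theorem 2.4

Part 2 follows from Theorem 2.2 with $G=2$ and $\tau\asymp m$.

For part 1, use the matrix of Section C.3 with $1/(k+1)\le\eta$. Take three blocks $B_1,B_2,B_3$ of size $m_0=m/2$. Labelling $h$ puts the last coordinate in $B_{h+1}$. Let $T=\lfloor m_0/(4r)\rfloor$. Under $\mu_h$, the change is supported on $V^{(h)}\times V^{(h)}$, where $V^{(h)}=B_1\cup B_{h+1}$ has size $m$.

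We check the condition on the rows. Before rotation, the restriction of $\Delta^2$ to either block of $V^{(h)}$ is a direct sum over cells. Each summand has a diagonal entry at least $b_k$. The restriction therefore dominates $b_k$ times a projection of rank $T$.

The squared length of such a projection of a uniform unit vector in $\mathbb R^{m_0}$ is at least $T/(2m_0)$, except with probability $2e^{-cT}$ (Vershynin, 2018, Lemma 5.3.2). So with probability $1-o(1)$, after rotation every row indexed by $V^{(h)}$ has squared norm at least $\rho:=b_k/(16r)$.

Since $|V^{(1)}\cap V^{(2)}|=m/2$, no set of size $m$ contains more than three quarters of both sets. A successful estimator would therefore force the total variation distance to be at least $1/2-o(1)$. But Lemma C.1 bounds this distance by $Cm(n/m)^{k+1}$, which is at most $1/4$ when $n\le cm^{1-\eta}$. $\square$
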